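\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\p}{{\bm{p}}}
\newcommand{\bpi}{{\bm{\pi}}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Analysis of Reinforcement Learning\\ with Stepwise Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Automated decisions about loans or jobs change the populations they are applied to, and one may ask that they be fair at every step of this interaction. Deng, Sun, Wu, Zhang and Parkes gave algorithms for tabular episodic reinforcement learning (RL) under this requirement, with reward regret and fairness violation of order $k^{-1/3}$ in episode $k$, up to logarithms. We give a short proof of both guarantees, for the same algorithms and under the same assumptions. It rests on Hoeffding's inequality and one coupling, and uses neither optimism nor value functions. The resulting bounds hold from the first episode, and the reward bound is smaller than the one originally stated by a factor of the horizon.
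\end{abstract}

\section{Introduction}

A lender who approves or refuses a loan also affects the applicant's future credit. For this reason, criteria designed for a single decision, such as demographic parity or equalized opportunity \cite{hardt}, can have unintended effects over time \cite{liu,zhang}. Deng et al.~\cite{deng} study a decision maker who plans over a horizon of $H$ steps, does not know the dynamics, and must meet such a criterion at each step. Their main result, Theorems 4.1 and 4.2 of \cite{deng}, is that a model-based learner approaches the best fair reward while its unfairness tends to zero.\footnote{All numbering refers to the arXiv version of November 2022.}

Their proof follows the analysis of optimistic algorithms. It shows that an exploration bonus is valid, derives optimism by induction on $Q$ functions, and bounds Bellman errors with the simulation lemma, an $\epsilon$-net, and a lemma of Brantley et al.~\cite{brantley}. Equalized opportunity needs a further concentration argument. Visit counts are controlled by the inequality of Kontorovich and Ramanan \cite{kontorovich} for dependent variables.

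In this paper, we observe that the algorithms explore by force, so that the whole model is learned. Once this is known, the rest is deterministic. Our contributions are the following.

1. We prove both theorems from two lemmas. The first says that the estimated model is accurate. The second says that an accurate model gives accurate rewards and fairness gaps for all policies at once. Reward, demographic parity and equalized opportunity are three choices of test function in one inequality.

2. The shorter proof gives slightly more. It needs no burn-in period, saves a factor $H$ in the stated reward bound, and controls the fairness gap at each step rather than on average. It also accounts for the randomness of the visit counts, with no upper limit on the number of individuals per episode.

\subsection{Related work}

The problem, the algorithms and the theorems are due to Deng et al.~\cite{deng}, and we know of no proof other than theirs. Satija et al.~\cite{satija} and Yin et al.~\cite{yin} study other formulations of fair online RL, with different algorithms.

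Our overall plan has close precedents. Donini et al.~\cite[Theorem 1]{donini} relax an empirical fairness constraint by a uniform error bound, so that the best fair classifier stays feasible and the learned one violates the constraint by at most twice that bound. Our last step is this argument. Wen et al.~\cite[Section 5]{wen} explore uniformly and then plan in an estimated model under a relaxed parity constraint. Their constraint is averaged over time and their data come from a fixed policy, whereas here the constraints are stepwise and the policy adapts. HasanzadeZonuzy et al.~\cite{hasanzade} use error bounds that are uniform over policies in constrained RL, and Miryoosefi and Jin \cite{miryoosefi} reduce constrained RL to reward-free exploration.

The individual tools are also standard. The coupling is a form of the simulation lemma of Kearns and Singh \cite{kearns}. The union bound over sets of states is as in Weissman et al.~\cite{weissman}, and the union bound over sample sizes is as in Jaksch et al.~\cite{jaksch}. Dann et al.~\cite{dann} bound visit counts by an exponential moment, as we do. We prove what we need from each of these. Our contribution is to show that they suffice for the algorithms of \cite{deng}, with the parameters chosen there.

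\section{Preliminaries}

We recall the model of \cite{deng}. There are two groups $\vartheta\in\{\alpha,\beta\}$ with known proportions $p_\alpha,p_\beta$. A state $s=(x,y)\in\cS=\cX\times\{0,1\}$ consists of a feature $x$ from a finite set and a qualification $y$. The actions are $a\in\cA=\{0,1\}$. We write $S=|\cS|\ge2$, $A=|\cA|=2$, $[H]=\{1,\dots,H\}$, and $\TV(P,Q)=\max_B\,(P(B)-Q(B))$ for total variation distance.

\subsection{Sequential setting}

An individual in group $\vartheta$ starts from a known initial distribution, for example a fixed state, and is followed for $H\ge 2$ steps. At step $h$, the action is drawn from $\pi_h^\vartheta(\cdot|x_h)$, which sees only the feature. Given $(s_h,a_h)=(s,a)$, a reward and a next state are drawn from a fixed distribution, independently of the past. The reward lies in $[0,1]$ and has mean $r^{*\vartheta}(s,a)$. The next state has law $p^{*\vartheta}(\cdot|s,a)$.

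We write $\bP^{\pi,p}$ and $\bE^{\pi,p}$ for the process with policy $\pi$ and kernel $p$. Bold letters denote pairs, as in $\bpi=(\pi^\alpha,\pi^\beta)$.

\subsection{Fair policies}

The \emph{fairness gap} $g_h(\p,\bpi)\in[0,1]$ at step $h$ is one of the following.

(i) \textit{Demographic parity (DP).}
$$g_h(\p,\bpi)=\big|\bP^{\pi^\alpha,p^\alpha}(a_h=1)-\bP^{\pi^\beta,p^\beta}(a_h=1)\big|.$$

(ii) \textit{Equalized opportunity (EqOpt).}
$$g_h(\p,\bpi)=\big|\bP^{\pi^\alpha,p^\alpha}(a_h=1|y_h=1)-\bP^{\pi^\beta,p^\beta}(a_h=1|y_h=1)\big|.$$
As in \cite{deng}, the gap counts as zero if a conditioning event is null.

The expected reward at step $h$ is
$$\cR^*_h(\bpi)=\sum_\vartheta p_\vartheta\,\bE^{\pi^\vartheta,p^{*\vartheta}}[r^{*\vartheta}(s_h,a_h)].$$
The benchmark $\bpi^*$ maximizes $\sum_h\cR^*_h(\bpi)$ subject to $g_h(\p^*,\bpi)=0$ for all $h\in[H]$.

\subsection{Episodic RL protocol}

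In episode $k=1,2,\dots$, the learner chooses $\bpi_k$ from past data and applies it independently to $n_k^\vartheta$ individuals of group $\vartheta$. It records their states, actions, rewards and next states. Let $n\ge1$ be an integer with $n_k^\vartheta\ge n$ for all $k$ and $\vartheta$. In the setting of \cite{deng}, one can always take $n=1$.

\section{Learning Algorithms}\label{sec:alg}

Fix $\delta\in(0,1)$. We state the algorithms of \cite{deng}, having substituted the value $\epsilon_k=(kHS)^{-1}$ used in their theorems.

\paragraph{Data gathering and estimation.}
Let $N_k^\vartheta(s,a)$ be the number of visits to $(s,a)$ in group $\vartheta$ before episode $k$, or $1$ if there were none. Let $p_k^\vartheta(\cdot|s,a)$ be the empirical law of the next state over these visits, and $\hat r_k^\vartheta(s,a)$ the empirical mean reward. For an unvisited pair, take any law and reward $0$. Put
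$$N_k^{\vartheta,\min}=\min_{s,a}N_k^\vartheta(s,a),\qquad p_k^{\vartheta,\min}=\min_{s,a}p_k^\vartheta(y=1|s,a).$$
We will use the abbreviations
$$L_k=\ln\frac{32S^2AHk^3}{\delta},\qquad \rho_k(j)=\sqrt{\frac{2SL_k}{j}}+\frac1{kH},\qquad \rho_k^\vartheta=\rho_k\big(N_k^{\vartheta,\min}\big).$$

\paragraph{Exploration bonus.}
The estimated reward at step $h$ is
$$\cR_{k,h}(\bpi)=\sum_\vartheta p_\vartheta\,\bE^{\pi^\vartheta,p_k^\vartheta}\big[(\hat r_k^\vartheta+\hat b_k^\vartheta)(s_h,a_h)\big],\qquad
\hat b_k^\vartheta(s,a)=2H\min\Bigg\{1,\sqrt{\frac{2\ln(16SAHk^2/\delta)}{N_k^\vartheta(s,a)}}\Bigg\}.$$

\paragraph{Relaxations.}
The tolerance $\tau_k$ is $\hat c_k$ for DP and $\hat d_k$ for EqOpt, where
\begin{align*}
\hat c_k&=\frac2k+\sum_\vartheta H\sqrt{\frac{2S\ln(16S^2AH^2k^3/\delta)}{N_k^{\vartheta,\min}}},\\
\hat d_k&=\sum_\vartheta\frac{3H\rho_k^\vartheta}{p_k^{\vartheta,\min}\big(p_k^{\vartheta,\min}-w_k^\vartheta\big)},
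\qquad w_k^\vartheta=\sqrt{\frac{2\ln(16SAk^2/\delta)}{N_k^{\vartheta,\min}}}.
\end{align*}
If $p_k^{\vartheta,\min}\le w_k^\vartheta$ for some group, then $\hat d_k=1$ instead.

\paragraph{Practical optimization.}
Let $\eta_k=\min\{1/2,k^{-1/3}\}$, and let $\Pi_k$ be the set of policy pairs with $\pi_h^\vartheta(a|x)\ge\eta_k$ for all $x,a,h,\vartheta$. The learner plays a solution $\bpi_k$ of
\begin{equation}\label{eq:program}
\max_{\bpi\in\Pi_k}\ \sum_{h=1}^H\cR_{k,h}(\bpi)\qquad\text{s.t.}\quad g_h(\p_k,\bpi)\le\tau_k\quad\forall h\in[H].
\end{equation}
The uniformly random policy is always feasible.

\begin{remark}
The printed definition of $\Pi_k$ in \cite{deng} quantifies over all $a$ but displays only $\pi^\vartheta(a=1|x)$. The proof there (Appendix E.4) uses the lower bound for both actions, and we read the definition in that way. Appendix~\ref{app:floor} shows that the other reading would make the fairness theorem false. The cap $1/2$ only keeps $\Pi_k$ nonempty for $k<8$. The condition $H\ge2$ is implicit in \cite{deng}, whose proof divides by $H-1$.
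\end{remark}

\section{Theoretical Analysis}

For either fairness notion, the reward regret and the fairness violation in episode $k$ are\footnote{This is the reward regret bounded in Appendix E.4 of \cite{deng}. The display in the main text there has a stray sum over $t$.}
$$\cR_{\mathrm{reg}}(k)=\frac1H\sum_{h=1}^H\big(\cR_h^*(\bpi^*)-\cR_h^*(\bpi_k)\big),\qquad
\cC_{\mathrm{reg}}(k)=\frac1H\sum_{h=1}^Hg_h(\p^*,\bpi_k).$$
Both are at most $1$. We work under Assumption 4.1 of \cite{deng}.

\begin{assumption}\label{ass}
There are constants $C,\tilde C>0$ such that, for all values of the arguments, (a) $p^{*\vartheta}(s'|s,a)\ge C$, and (b) $\pi_h^{*\vartheta}(a|x)\ge\tilde C$.
\end{assumption}

Our bounds are stated in terms of
$$\Delta_k=6k^{-1/3}\sqrt{\frac{HSL_k}{Cn}}+\frac1k.$$

\subsection{Accuracy of the estimated quantities}

The first lemma contains all of the reasoning about random data. Complete proofs of the lemmas and theorems are in Appendix~\ref{app:proofs}.

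\begin{lemma}[Estimation]\label{lm:est}
Under Assumption~\ref{ass}(a), there is an event $\cE$ of probability at least $1-\delta$ on which the following holds for every $k$ with $\Delta_k\le1$ and all $\vartheta,s,a$:
$$H\rho_k^\vartheta\le\Delta_k,\qquad
\TV\big(p_k^\vartheta(\cdot|s,a),p^{*\vartheta}(\cdot|s,a)\big)\le\rho_k^\vartheta,\qquad
|\hat r_k^\vartheta(s,a)-r^{*\vartheta}(s,a)|\le\rho_k^\vartheta.$$
\end{lemma}

The second lemma holds for each fixed data set in $\cE$. It therefore applies to the data-dependent pair $\bpi_k$ as well as to $\bpi^*$.

\begin{lemma}[Comparison]\label{lm:comp}
Under Assumption~\ref{ass}(a), on $\cE$, if $\Delta_k\le1$, then for every policy pair $\bpi$ and every $h\in[H]$,
$$-\Delta_k\le\cR_{k,h}(\bpi)-\cR_h^*(\bpi)\le3\Delta_k,\qquad |g_h(\p_k,\bpi)-g_h(\p^*,\bpi)|\le\tau_k.$$
\end{lemma}

\subsection{Main theorems}

Both theorems hold on the same event $\cE$.

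\paragraph{Reward regret.}
By Lemma~\ref{lm:comp}, the benchmark is feasible in \eqref{eq:program} as soon as it belongs to $\Pi_k$. This gives the first guarantee.

\begin{theorem}\label{thm:reward}
Under Assumption~\ref{ass}, for DP and for EqOpt, with probability at least $1-\delta$,
$$\cR_{\mathrm{reg}}(k)\le4\Delta_k\qquad\text{for all }k\ge\tilde C^{-3}.$$
For smaller $k$, we have $\cR_{\mathrm{reg}}(k)\le k^{-1/3}/\tilde C$.
\end{theorem}

\paragraph{Fairness constraints violation.}
By the same lemma, a feasible policy has true gap at most $2\tau_k$. This gives the second guarantee.

\begin{theorem}\label{thm:fair}
Under Assumption~\ref{ass}(a), with probability at least $1-\delta$, for all $k\ge1$,
$$\cC_{\mathrm{reg}}(k)\le\max_{h\in[H]}g_h(\p^*,\bpi_k)\le
\begin{cases}8\Delta_k&\text{for DP},\\ 32\Delta_k/C^2&\text{for EqOpt}.\end{cases}$$
\end{theorem}

Since $S^2AH\ge16$, we have $L_k\le3\ln(S^2AHk^3/\delta)$. Treating $C$ and $\tilde C$ as constants, as \cite{deng} does, we conclude that for every $k\ge1$ both $\cR_{\mathrm{reg}}(k)$ and $\cC_{\mathrm{reg}}(k)$ are at most
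$$\cO\Big(k^{-1/3}\sqrt{HS\ln(S^2AHk^3/\delta)}\Big).$$
Theorem 4.2 of \cite{deng} asserts this bound on $\cC_{\mathrm{reg}}(k)$, and Theorem 4.1 there asserts the weaker bound $\cO\big(Hk^{-1/3}\sqrt{HS\ln(S^2AH^2k^3/\delta)}\big)$ on $\cR_{\mathrm{reg}}(k)$. Both are stated for $k$ beyond a threshold $T=\cO\big((H\ln(SA/\delta)/n_k)^3\big)$. Thus both follow, with no threshold needed.\footnote{A reward bound of our order is displayed in Appendix E.4 of \cite{deng}, but the derivation there omits the sum over steps in the simulation lemma.}

\section{Discussion}

\subsection{The role of the bonus}
The proof uses only $0\le\hat b_k^\vartheta\le2H\rho_k^\vartheta$. Both theorems therefore remain true if the bonus is removed. The exploration that the analysis needs comes entirely from Assumption~\ref{ass}(a) and the lower bound $\eta_k$.

\subsection{Limitations}
We keep the assumptions of \cite{deng}, which are strong. In particular, part (b) asks that an optimal fair policy randomize everywhere. It is used only to place $\bpi^*$ in $\Pi_k$. We do not claim that the rate $k^{-1/3}$ is optimal, and we do not address the cost of solving the nonconvex program \eqref{eq:program}.

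\appendix

\section{Omitted proofs}\label{app:proofs}

We use Hoeffding's inequality \cite{hoeffding}: the average of $j$ i.i.d.\ variables in $[0,1]$ exceeds its mean by more than $\varepsilon>0$ with probability at most $e^{-2j\varepsilon^2}$. We also use the elementary fact that two laws $P,Q$ on a finite set can be coupled so that the samples differ with probability $\TV(P,Q)$.

\subsection{Proof of Lemma~\ref{lm:est}}

Process the individuals of each episode one after another. Fix $\vartheta$, $s=(x,y)$, $a$, and $k$ with $\Delta_k\le1$. Note that this forces $k\ge2$. We exclude two bad events.

\paragraph{Too few visits.}
Consider steps $2,\dots,H$ of the first $n$ individuals of group $\vartheta$ in each episode $t<k$. There are $m=n(H-1)(k-1)\ge nHk/4$ such steps. Let $Z$ count those that visit $(s,a)$, and put $\ell=C\eta_km/2$. Since $\eta_k\ge k^{-1/3}/2$, we have $\ell\ge CnHk^{2/3}/16$, and so
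\begin{equation}\label{eq:ell}
H\rho_k(\ell)\le\Delta_k\le1.
\end{equation}
In particular, $\ell\ge2SL_k\ge4L_k$.

Given the history up to $(s_{h-1},a_{h-1})$, each of the $m$ steps visits $(s,a)$ with probability $p^{*\vartheta}(s|s_{h-1},a_{h-1})\,\pi_{t,h}^\vartheta(a|x)\ge C\eta_k$. Markov's inequality and successive conditioning give
$$\bP(Z<\ell)\le e^\ell\,\bE e^{-Z}\le e^\ell\big(1-(1-e^{-1})C\eta_k\big)^m\le e^{-(1-2/e)\ell}\le e^{-\ell/4}\le e^{-L_k}.$$

\paragraph{An inaccurate average.}
We may draw in advance an infinite i.i.d.\ list of outcomes $(r,s')$ for $(\vartheta,s,a)$, and use its $j$-th entry at the $j$-th visit. This does not change the law of the process. Consider the following $2^S+2$ functions of an outcome: $r$, $1-r$, and $\mathbf 1\{s'\in B\}$ for $B\subseteq\cS$.

The second bad event is that, for one of these functions and some $j\ge1$, the average over the first $j$ entries exceeds its mean by more than $\rho_k(j)$. We have $2j\rho_k(j)^2\ge4SL_k+2j/(kH)^2$. By Hoeffding's inequality, the event has probability at most
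$$(2^S+2)\,e^{-4SL_k}\sum_{j\ge1}e^{-2j/(kH)^2}\le2^S(kH)^2e^{-4SL_k}\le e^{-L_k}.$$
Here we used $\sum_{j\ge1}e^{-cj}\le1/c$, and that $2^S$ and $(kH)^2$ are each at most $e^{SL_k}$.

\paragraph{Conclusion.}
Let $\cE$ be the event that neither bad event occurs for any $k,\vartheta,s,a$ as above. Its complement has probability at most
$$\sum_{k\ge1}4SAe^{-L_k}=\sum_{k\ge1}\frac{\delta}{8SHk^3}\le\delta.$$
On $\cE$, every pair has at least $\ell>0$ visits, so \eqref{eq:ell} gives $H\rho_k^\vartheta\le\Delta_k$. Taking $j=N_k^\vartheta(s,a)$ bounds both estimation errors by $\rho_k(j)\le\rho_k^\vartheta$. \qed

\subsection{Proof of Lemma~\ref{lm:comp}}

Fix the data, $\bpi$, $h$ and a group $\vartheta$, and write $\rho=\rho_k^\vartheta$. Let $\bP,\bE$ refer to $\pi^\vartheta$ in the true model, and $\hat\bP,\hat\bE$ to $\pi^\vartheta$ in the estimated model.

Start the two processes in the same state. While they agree, give them the same action, and couple their next states so that these differ with probability at most $\rho$. They have then separated by step $h$ with probability at most $(H-1)\rho$. Hence, for every $f$ with values in an interval of length $1$,
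\begin{equation}\label{eq:couple}
\big|\hat\bE f(s_h,a_h)-\bE f(s_h,a_h)\big|\le(H-1)\rho.
\end{equation}

\paragraph{Reward.}
Take $f=r^{*\vartheta}$. Since $|\hat r_k^\vartheta-r^{*\vartheta}|\le\rho$ and $0\le\hat b_k^\vartheta\le2H\rho$, we get
$$-H\rho\le\hat\bE\big[(\hat r_k^\vartheta+\hat b_k^\vartheta)(s_h,a_h)\big]-\bE\big[r^{*\vartheta}(s_h,a_h)\big]\le3H\rho.$$
Now use $H\rho\le\Delta_k$ and average over the groups with weights $p_\vartheta$.

\paragraph{DP.}
Take $f(s,a)=a$. The group's acceptance probability differs between the models by at most $H\rho$. The gaps therefore differ by at most $H(\rho_k^\alpha+\rho_k^\beta)$. The logarithm in $\hat c_k$ equals $L_k+\ln(H/2)\in[L_k,2L_k]$, so
\begin{equation}\label{eq:c}
H(\rho_k^\alpha+\rho_k^\beta)\le\hat c_k\le2H(\rho_k^\alpha+\rho_k^\beta)\le4\Delta_k.
\end{equation}
The first inequality gives the claim.

\paragraph{EqOpt.}
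The claim is trivial if $\hat d_k=1$. It is also trivial if $h=1$, where the two models agree. Otherwise, $\bP(y_h=1)\ge C>0$ and $\hat\bP(y_h=1)\ge p_k^{\vartheta,\min}>w_k^\vartheta>0$. Let
$$v=\bP(a_h=1|y_h=1),\qquad \hat v=\hat\bP(a_h=1|y_h=1),$$
and take $f((x,y),a)=y(a-v)\in[-v,1-v]$. Then $\bE f=0$ and $\hat\bE f=\hat\bP(y_h=1)(\hat v-v)$. By \eqref{eq:couple},
$$|\hat v-v|\le\frac{H\rho}{p_k^{\vartheta,\min}}.$$
This is at most the term of $\hat d_k$ for group $\vartheta$. Summing over the groups gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:reward}}

Work on $\cE$. If $k<\tilde C^{-3}$ or $\Delta_k>1$, the claim follows from $\cR_{\mathrm{reg}}(k)\le1$. Otherwise $\eta_k\le\tilde C$, so $\bpi^*\in\Pi_k$. Since $g_h(\p^*,\bpi^*)=0$, Lemma~\ref{lm:comp} gives $g_h(\p_k,\bpi^*)\le\tau_k$ for all $h$. Thus $\bpi^*$ is feasible in \eqref{eq:program}, and
$$\sum_h\cR_h^*(\bpi^*)-H\Delta_k\le\sum_h\cR_{k,h}(\bpi^*)\le\sum_h\cR_{k,h}(\bpi_k)\le\sum_h\cR_h^*(\bpi_k)+3H\Delta_k.$$
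Rearranging gives $\cR_{\mathrm{reg}}(k)\le4\Delta_k$. \qed

\subsection{Proof of Theorem~\ref{thm:fair}}

Work on $\cE$. We may assume $\Delta_k\le1$ for DP and $\Delta_k\le C/2$ for EqOpt, since otherwise the claimed bound exceeds $1$. By Lemma~\ref{lm:comp} and the feasibility of $\bpi_k$,
$$g_h(\p^*,\bpi_k)\le g_h(\p_k,\bpi_k)+\tau_k\le2\tau_k.$$
For DP, \eqref{eq:c} gives $\tau_k\le4\Delta_k$. For EqOpt, we have $w_k^\vartheta\le\rho_k^\vartheta\le\Delta_k/H\le C/4$ and $p_k^{\vartheta,\min}\ge C-\rho_k^\vartheta\ge3C/4$. Therefore
$$\tau_k=\hat d_k\le2\cdot\frac{3\Delta_k}{(3C/4)(C/2)}=\frac{16\Delta_k}{C^2},$$
as required. \qed

\section{Why Both Actions Need a Lower Bound}\label{app:floor}

This appendix is not used in the proofs above. It justifies our reading of $\Pi_k$: if only $\pi_h^\vartheta(1|x)\ge\eta_k$ is imposed, the DP violation need not tend to zero.

Let $H=2$, $\cX=\{0,1\}$, $p_\alpha=p_\beta=1/2$ and $n_k^\vartheta=1$. Everyone starts at $(x,y)=(0,1)$. Every transition leads to each state with $x=1$ with probability $3/8$, and to each state with $x=0$ with probability $1/8$. The reward is $a$ in group $\alpha$ and $1-a$ in group $\beta$. All fair policies earn $1/2$ per step, so the uniform policy is optimal and Assumption~\ref{ass} holds.

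In each group, call the action with reward $0$ \emph{bad}. Let $u_k^\vartheta$ be its probability at $x=1$, $h=2$ in episode $k$. Let $M_k^\vartheta$ be the smaller of its two visit counts at the states with $x=1$ before episode $k$. This number grows by at most $1$ per episode. Put $\lambda_k=32\ln(16SAHk^2/\delta)$. The formulas of Section~\ref{sec:alg} give two facts.
\begin{itemize}
\item If $M_k^\alpha\le\lambda_k+1$, then $\hat c_k\ge1$, so the fairness constraints are void.
\item If $M_k^\vartheta>\lambda_k$, then at $x=1$ the value $\hat r_k^\vartheta+\hat b_k^\vartheta$ is below $1$ for the bad action and at least $1$ for the other. When the constraints are void, it is then optimal to make $u_k^\vartheta$ as small as allowed, namely $0$ for $\alpha$ and $\eta_k$ for $\beta$. Let the learner break any ties in this way.
\end{itemize}
By induction, $M_k^\alpha\le\lambda_k+1$ for all $k$, and the constraints are always void. In an episode with $M_k^\beta>\lambda_k$, the count $M_k^\beta$ grows with conditional probability at most $\eta_k\to0$. The strong law for bounded martingale differences now gives $M_k^\vartheta=o(k)$ almost surely in both groups.

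The same law gives $M_k^\vartheta=\frac38\sum_{t<k}u_t^\vartheta+o(k)$, so $\sum_{t<k}(u_t^\alpha+u_t^\beta)=o(k)$. Finally,
$$g_2(\p^*,\bpi_k)\ge\tfrac34(1-u_k^\alpha)-\big(\tfrac14+\tfrac34u_k^\beta\big)=\tfrac12-\tfrac34(u_k^\alpha+u_k^\beta).$$
Hence $\limsup_k\cC_{\mathrm{reg}}(k)\ge1/4$ almost surely.

\end{document}
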